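\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\eqd{\,{\buildrel d \over =}\,}

\begin{document}

\title{A Short Proof of the Maximum Entropy Theorem for a Sum under a Convex Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the largest differential entropy of $X+N$, where the noise $N$ is integrable and has a smooth positive density on an interval, and the input $X$, which may depend on $N$, obeys an average constraint on a convex $C^1$ cost $G$. A theorem of Piera states that an integrable input $g(N)$ is optimal if $g$ solves the associated Euler--Lagrange equation with a positive multiplier, meets the natural boundary conditions and exhausts the cost budget. We prove this under the original hypotheses, using the sign of one derivative and Gibbs' inequality. The proof also shows that the optimal output law is unique. The theorem further asserts that the optimal input is almost surely unique. This is false in general, and we show that it holds exactly when $G$ is strictly convex on the range of $g$. As complements, we prove that the maximum is attained when $G$ tends to infinity in both directions, and we show by an example that a capacity-achieving output need not have the law of an optimal output of the dependent problem.
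\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{transmitter} has limited resources, and the usual model for this is a bound $\E G(X)\le\beta$ on the average cost of its input. The capacity of the additive channel $Y=X+N$ is then found by maximizing the entropy $h(Y)$ over inputs that respect the bound and are independent of the noise. Closed forms are rare; see \cite{FA} for results on the structure of the maximizers. Allowing $X$ to depend on $N$ gives an upper bound on capacity, and a problem of interest in itself.

Cover and Zhang \cite{CZ} studied dependent summands with a common prescribed density. They showed that the largest entropy of the sum is $h(2N)$ if and only if that density is log-concave. Piera \cite{Piera} replaced the prescribed law of $X$ by a convex cost constraint. His main theorem \cite[Thm.~1]{Piera} says that a solution $g$ of a certain boundary value problem gives an optimal input $X=g(N)$. His argument treats inputs that are increasing transformations of the noise, up to subtracting $N$, by the calculus of variations. It then passes to general inputs by conditioning on $N$. Conditioning preserves the constraint, but it can lower the entropy: an independent input becomes a constant.

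The problem can also be read as entropy maximization over a ball for a transport cost. Its penalized quadratic version is one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. Relative entropy has been minimized over Wasserstein balls by Vargas and Velasco \cite{VV}, for a discrete center in a compact set, and by Lanzetti, Bolognani and D\"orfler \cite{LBD}, through first-order conditions for the quadratic cost. Closest to our approach is the work of Bertolace, Gatsis and Margellos \cite[Prop.~3.2]{BGM}. For power costs they give a dual problem, and they identify the optimal density as the exponential of a potential, provided that strong duality holds and the dual optimum is attained.

We prove Piera's theorem by comparing an arbitrary input directly with $g(N)$. The differential equation gives a pointwise bound on minus the logarithm of the candidate output density, and Gibbs' inequality turns that bound into the result. The proof needs no calculus of variations, reduction to functions of $N$, rearrangement, duality theorem or integration by parts. The ingredients are classical. The pointwise bound is the one satisfied by the Kantorovich potentials of a monotone map on the line \cite[Chs.~1--2]{San}, and its combination with Gibbs' inequality is weak duality for a problem of the kind in \cite{BGM}. For $g(n)=n$ the argument reduces to the familiar log-concavity proof of the Cover--Zhang bound. Our contribution is to observe that Piera's hypotheses supply the potential explicitly, together with all the required integrability.

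One clause of the theorem cannot be proved as stated. The optimal input is claimed to be almost surely unique, but the hypotheses allow $G$ to have affine pieces, and uniqueness can then fail. We determine exactly when it holds.

Section~\ref{setting} fixes the notation. Section~\ref{main} contains the whole proof of optimality, and of uniqueness for strictly convex costs. Section~\ref{unique} gives the general uniqueness criterion, and Section~\ref{examples} gives examples. Sections~\ref{exist} and~\ref{capacity} are complements on the second theorem of \cite{Piera} and are not needed for the main result.

\section{Setting and Notation}\label{setting}

We keep the assumptions of \cite{Piera}. All random variables are defined on a given probability space. The noise $N$ takes its values, almost surely (a.s.), in an open interval $I=(a,b)$, possibly unbounded. Its density $p_N$ is positive and $C^1$ on $I$, and $\E|N|$ and $h(N)$ are finite. We write $F$ for its distribution function. Logarithms are natural, and a finite entropy always means an absolutely convergent integral $-\int p\ln p$.

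The cost $G:\R\to\R$ is convex and $C^1$, with $G'\ne0$ almost everywhere, and the budget satisfies $\beta>\inf G$. An input $X$ is \emph{admissible} if $X$ and $G(X)$ are integrable, $\E G(X)\le\beta$, and $X+N$ has a density with finite entropy. Its dependence on $N$ is arbitrary. We set
$$
H(\beta)=\sup\{h(X+N):X\text{ admissible}\},
$$
and call an admissible input \emph{optimal} if it attains this value. The supremum over admissible inputs independent of $N$ is denoted by $H_\bot(\beta)$, so that the capacity is $H_\bot(\beta)-h(N)$.

We use Gibbs' inequality \cite[Thm.~8.6.1]{CT} in the following form. If $Y$ has finite entropy, $q=e^{-V}$ is a probability density on $\R$, and $V(Y)$ is integrable, then
$$
h(Y)\le\E V(Y),
$$
with equality if and only if $Y$ has density $q$.

\section{Characterization of the Optimum}\label{main}

The hypotheses of \cite[Thm.~1]{Piera} are as follows. There are constants $C,\lambda>0$ and a function $g\in C^1(I)$ such that, with $A$ a primitive of $G'\circ g$,
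\begin{gather}
p_N(n)=C\,(1+g'(n))\,e^{-\lambda[A(n)+G(g(n))]},\qquad n\in I,\label{EL}\\
\frac{p_N(n)}{1+g'(n)}\to0\quad\text{as }n\downarrow a\text{ and as }n\uparrow b,\label{BC}\\
\E G(g(N))=\beta,\qquad \E|g(N)|<\infty.\label{cost}
\end{gather}
Put $f(n)=n+g(n)$, $X^\dag=g(N)$ and $Y^\dag=f(N)$. By \eqref{EL} we have $f'>0$. Hence $Y^\dag$ has a density $q=e^{-V}$ that is positive and continuous on the open interval $f(I)$, with $q(f(n))=p_N(n)/f'(n)$.

\subsection{A Pointwise Bound}

For $y\in\R$ and $n\in I$ let
$$
\phi_y(n)=\lambda\,[A(n)+G(y-n)]-\ln C .
$$
Equation \eqref{EL} says that $V(y)=\phi_y(m)$ when $y=f(m)$. Moreover,
\begin{equation}\label{der}
\phi_y'(n)=\lambda\,[G'(f(n)-n)-G'(y-n)].
\end{equation}
Since $f$ and $G'$ are nondecreasing, for $y=f(m)$ this derivative is nonpositive when $n<m$ and nonnegative when $n>m$. Therefore
\begin{equation}\label{key}
V(y)=\min_{n\in I}\phi_y(n),\qquad y\in f(I).
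\end{equation}

\subsection{Admissibility of the Candidate}

By \eqref{BC}, $V$ tends to $+\infty$ at both ends of $f(I)$. By \eqref{key} with $n$ fixed, $V$ lies below a function of $y$ that is continuous on all of $\R$. So neither end is finite. Thus $f(I)=\R$, and $V$ attains a minimum on $\R$.

The inequality $\ln t\le t$ at $t=e^{-|y|}/q(y)$ gives $q(y)V(y)\le|y|q(y)+e^{-|y|}$. The right side is integrable because $\E|Y^\dag|<\infty$. As $V$ is bounded below, $h(Y^\dag)=\E V(Y^\dag)$ is finite. Together with \eqref{cost}, this shows that $X^\dag$ is admissible.

\subsection{Comparison with an Arbitrary Input}

Let $X$ be admissible and $Y=X+N$. By \eqref{key},
\begin{equation}\label{pt}
V(Y)\le\phi_Y(N)=V(Y^\dag)+\lambda\,[G(X)-G(X^\dag)]\quad\text{a.s.}
\end{equation}
The right side is integrable and $V$ is bounded below, so $V(Y)$ is integrable. Gibbs' inequality and \eqref{pt} now give
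\begin{equation}\label{chain}
h(Y)\le\E V(Y)\le h(Y^\dag)+\lambda\,[\E G(X)-\beta]\le h(Y^\dag).
\end{equation}

If $X$ is optimal, all three inequalities are equalities. The first gives $Y\eqd Y^\dag$. The second shows that, a.s., $N$ minimizes $\phi_Y$ on the open interval $I$, so that $G'(X)=G'(X^\dag)$ by \eqref{der}. This completes the proof of the following theorem.

\begin{theorem}\label{thm1}
In the setting of Section~\ref{setting}, let $C,\lambda>0$ and $g\in C^1(I)$ satisfy \eqref{EL}--\eqref{cost}. Then $X^\dag=g(N)$ is admissible and
$$
H(\beta)=h(X^\dag+N).
$$
Every optimal input $X$ satisfies $X+N\eqd X^\dag+N$, and $G'(X)=G'(X^\dag)$ a.s. In particular, if $G$ is strictly convex, then $X=X^\dag$ a.s.
\end{theorem}

\begin{remark}
Since $V(Y^\dag)=\ln f'(N)-\ln p_N(N)$, the theorem bounds the capacity by $\E\ln(1+g'(N))$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm1} did not use the differentiability of $p_N$, the finiteness of $h(N)$, or the condition that $G'\ne0$ almost everywhere.
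\end{remark}

\section{Uniqueness of the Optimal Input}\label{unique}

We keep the hypotheses of Theorem~\ref{thm1}, and no longer ask that $G$ be strictly convex on all of $\R$. The range $g(I)$ is an interval, and $G$ is strictly convex on it exactly when $G'$ is one-to-one on it.

Suppose first that $G'$ is one-to-one on $g(I)$. Let $f(n_0)$ be a minimum point of $V$ and put $x_0=g(n_0)$. For every real $x$, \eqref{key} gives
$$
\phi_{n_0+x}(n_0)\ge V(n_0+x)\ge V(n_0+x_0)=\phi_{n_0+x_0}(n_0),
$$
that is, $G(x)\ge G(x_0)$. So $g(I)$ contains a zero $x_0$ of $G'$.

Now let $u\in g(I)$ and $x\ne u$ satisfy $G'(x)=G'(u)=s$. Then $G'=s$ between $x$ and $u$, so $s\ne0$. If $s>0$, both points exceed $x_0$. Then $x>u$, since otherwise $x$ would lie in $[x_0,u]\subseteq g(I)$, where $G'$ is one-to-one. If $s<0$, we get $x<u$ in the same way. In both cases $G(x)-G(u)=s(x-u)>0$. By Theorem~\ref{thm1}, an optimal input $X$ therefore satisfies $G(X)>G(X^\dag)$ a.s.\ on the event $\{X\ne X^\dag\}$. Since $\E G(X)\le\E G(X^\dag)$, this event is null.

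Suppose next that $G'$ is not one-to-one on $g(I)$. Then $G$ is affine, with slope $s$ say, on a nonempty open interval $K\subseteq g(I)$. Choose $n_1$ with $g(n_1)\in K$. By continuity there is an interval $J=[j_1,j_2]\subset I$ around $n_1$, with $j_1<j_2$, such that $f(m)-n\in K$ for all $m,n\in J$. Reverse the quantiles of the noise inside $J$ by setting
$$
\tau(n)=F^{-1}\big(F(j_1)+F(j_2)-F(n)\big)\quad\text{for }n\in J,
\qquad \tau(n)=n\quad\text{otherwise}.
$$
Then $\tau(N)\eqd N$, so the input
\begin{equation}\label{second}
X=f(\tau(N))-N
\end{equation}
has $X+N\eqd Y^\dag$. The difference $X-X^\dag=f(\tau(N))-f(N)$ is bounded and has mean zero. It vanishes when $N\notin J$, and both inputs lie in $K$ when $N\in J$. Hence $G(X)-G(X^\dag)=s(X-X^\dag)$ has mean zero, and $X$ is optimal. But $X\ne X^\dag$ a.s.\ on $\{N\in J\}$, because $\tau$ has only one fixed point in $J$. We have obtained the following criterion.

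\begin{theorem}\label{thm2}
Under the hypotheses of Theorem~\ref{thm1}, the optimal input is a.s.\ unique if and only if $G$ is strictly convex on $g(I)$.
\end{theorem}

\section{Examples}\label{examples}

\subsection{Log-Concave Noise}

Let $G$ be a cost that tends to $\infty$ at $\pm\infty$. Take $I=\R$, $p_N=e^{-G}/Z$ with $Z=\int e^{-G}$, and $\beta=\E G(N)$. Then \eqref{EL}--\eqref{cost} hold with
$$
g(n)=n,\qquad A=G,\qquad \lambda=\tfrac12,\qquad C=\frac1{2Z},
$$
and so $H(\beta)=h(2N)$. This is the bound of \cite{CZ} for such noise, with $X\eqd N$ relaxed to $\E G(X)\le\E G(N)$.

\subsection{A Cost with Several Optimal Inputs}

In the preceding example take the Huber cost
$$
G(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|>1.\end{cases}
$$
It is convex and $C^1$, and its derivative vanishes only at $0$. All the hypotheses of \cite[Thm.~1]{Piera} hold. Yet both $X^\dag=N$ and the input \eqref{second}, with $K=(1,\infty)$ and $J=[2,5/2]$, are optimal. The uniqueness clause of that theorem thus needs the condition in Theorem~\ref{thm2}.

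\section{Attainability}\label{exist}

The existence assertions of \cite[Thm.~2]{Piera}, made there for costs with a quadratic lower bound, follow from the standard compactness argument (compare \cite[Lemma~5.1]{LBD}). We quote two facts.
\begin{itemize}
\item Relative entropy $D(\cdot\|\rho)$ is lower semicontinuous under weak convergence of probability laws \cite{Posner}.
\item If $G$ is convex and bounded below, the nondecreasing coupling of two laws on $\R$ minimizes $\E G(Y-N)$ among all their couplings \cite[Thm.~2.9]{San}.
\end{itemize}
From now on we assume that the probability space carries a uniform variable independent of $N$, so that every input law can be realized independently of the noise.

\begin{proposition}\label{prop}
In the setting of Section~\ref{setting}, suppose that $G(x)\to\infty$ as $|x|\to\infty$. Then $H(\beta)$ and $H_\bot(\beta)$ are finite and attained.
\end{proposition}

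\begin{IEEEproof}
By convexity, $G(x)\ge c|x|-c'$ for some $c>0$ and $c'$. So admissible inputs and their outputs have uniformly bounded first moments. With $\rho(y)=1/(\pi(1+y^2))$, every such output satisfies
$$
h(Y)=-\E\ln\rho(Y)-D(Y\|\rho).
$$
Both suprema are therefore bounded above, and a constant input shows that they are at least $h(N)$.

Take a maximizing sequence $X_k$ for either problem. By tightness we may assume that $(X_k,N)$ converges in law to a pair $(X',N')$. Since $G$ is continuous and bounded below, $\E G(X')\le\beta$. The first term in the display converges along the sequence, because $\ln\rho$ is continuous and $o(|y|)$ and the first moments are bounded. By the first fact, $Y'=X'+N'$ has a density with finite entropy at least equal to the supremum.

In the independent problem, the limit law is a product, and we take an input with the law of $X'$, independent of $N$. In the dependent problem, we take $X=Q(F(N))-N$, where $Q$ is the quantile function of $Y'$. Its output has the law of $Y'$, and it is admissible by the second fact.
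\end{IEEEproof}

\section{Remarks on Capacity-Achieving Outputs}\label{capacity}

For nonconstant noise densities of compact support, \cite[Thm.~2]{Piera} further asserts that at each budget $\alpha$ a capacity-achieving output has the law of an optimal dependent output at some budget $\gamma$. Theorem~\ref{thm1} gives a counterexample. We do not address the assertions of that theorem about approximating the noise.

Let $G(x)=x^2/2$, let $W$ be the sum of a standard Gaussian variable and an independent fair sign, and put $N=\tanh W$. The density $e^{-V}$ of $W$ is proportional to $e^{-y^2/2}\cosh y$, so $V'(y)=y-\tanh y$. The noise has a smooth, positive, nonconstant density on $(-1,1)$, with finite entropy. For $f=\tanh^{-1}$ and $g(n)=f(n)-n$ we have $V'\circ f=g$, and hence
$$
(V\circ f)'=g+gg'=(A+G\circ g)'.
$$
Thus \eqref{EL}--\eqref{cost} hold with $\lambda=1$ and $\beta=\E G(W-N)$, and $Y^\dag=W$.

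The function $H_\bot$ is finite on $(0,\infty)$. It is concave, as one sees by mixing input laws, and so it is continuous. Gaussian inputs show that it is unbounded. Since $H_\bot(\beta)\le h(W)$, some budget $\alpha$ has $H_\bot(\alpha)=h(W)$.

Suppose that the assertion holds for this $\alpha$, so that $H(\gamma)=h(W)$. Then $\gamma\le\beta$, for otherwise the input $(1+\varepsilon)W-N$ would be admissible at budget $\gamma$ for small $\varepsilon>0$ and would give a larger entropy. An optimal input at budget $\gamma$ is thus optimal at budget $\beta$, and by Theorem~\ref{thm1} its output has the law of $W$. Hence $W\eqd X+N$ with $X$ independent of $N$. Every real zero of the characteristic function $\psi(t)=\E\cos(tN)$ of $N$ is then a zero of $\E e^{itW}=e^{-t^2/2}\cos t$.

Integration by parts gives $\E[W(W-N)]=\E[WV'(W)]=1$. As $\E W^2=2$, we get $\E[WN]=1$, and $\E N^2\ge1/2$ by the Cauchy--Schwarz inequality. Since $\cos(\pi n)<1-2n^2$ for $0<|n|<1$, it follows that $\psi(\pi)<0$. On the other hand, $\psi(\pi/2)>0$ because $|N|<1$. So $\psi$ has a zero in $(\pi/2,\pi)$, where $\cos t$ has none. This is a contradiction.

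\end{document}
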